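\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\s}{\bm{s}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bS}{\bm{S}}
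\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}

\title{Why Adaptive Zeroth-Order Optimization Works: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive zeroth-order (ZO) methods divide a finite-difference gradient estimate by the standard deviation of the sampled function values. Ye and Luo recently gave a convergence theorem for this method on deterministic objectives that are $(L_0,L_1)$-smooth in a matrix norm. We give a short proof. In the coordinates of the search directions, the method is normalized gradient descent with its step stretched by the cosecant of one angle. The triangle inequality for angles bounds this factor, and a single Taylor inequality controls both the finite differences and the descent. The resulting bound is sharper and holds under a weaker condition on the smoothing parameter. We also make explicit a condition on the sketch that the probability estimate needs, and we show that the companion theorem for stochastic objectives is false as stated.
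\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods minimize a function $f$ from its values alone, which makes them useful for policy search \citep{mania} and for fine-tuning language models with little memory \citep{malladi}. Given search directions $\s_1,\dots,\s_\ell$ and a smoothing parameter $\alpha>0$, the adaptive ZO method performs
\begin{equation}\label{eq:alg}
\x_{t+1}=\x_t-\eta\,\frac{\g(\x_t)}{\sigma_t},\qquad
\g(\x_t)=\sum_{i=1}^{\ell}\frac{f(\x_t+\alpha\s_i)-f(\x_t)}{\alpha}\,\s_i,
\end{equation}
where $\sigma_t$ is the sample standard deviation of the $\ell$ values $f(\x_t+\alpha\s_i)$.

The main theorem of \citet[Theorem~1]{yeluo} states that, under generalized $(L_0,L_1)$-smoothness, the average gradient norm along \eqref{eq:alg} is $\cO(T^{-1/2})$, with a leading constant that does not depend explicitly on the dimension. Their proof, the only one we know, goes through thirteen lemmas. It expands $\sigma_t^2$, compares $\sigma_t$ with the gradient norm from above and from below, and carries the finite-difference error through the descent inequality as a collection of additive terms.

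We observe that the update depends only on the \emph{direction} of the vector $\bu\in\RR^\ell$ of finite differences. It is therefore enough to know that $\bu$ points roughly along the sketched gradient and stays away from the constant vectors. Our contributions are as follows.
\begin{itemize}
\item First, we prove the convergence bound of \citet[Theorem~1]{yeluo} on the same event and for all parameters allowed there. The argument consists of one Taylor inequality and one lemma about angles. Three of the five terms in their bound disappear, and for $\ell\ge4$ the remaining constants $26$ and $2496$ become $2$ and $16$ (Theorem~\ref{thm:main} and Remark~\ref{rmk:compare}).
\item Second, we prove the accompanying probability bound $1-4T\delta$ by one symmetrization argument. As printed, for an arbitrary oblivious sketch, that bound is false (Remark~\ref{rmk:sign}). We prove it for sketches of size $\ell\ge12\log(1/\delta)$ whose columns have symmetric signs. This covers Gaussian, Rademacher and sparse sketches, and every other sketch after its columns are given random signs.
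\item Finally, we show that the stochastic counterpart \citep[Theorem~3]{yeluo} has no proof, since it fails for a one-dimensional quadratic. Our descent lemma gives a valid substitute, namely convergence down to the noise level (Section~\ref{sec:sto}).
\end{itemize}

\subsection{Related Works}

\paragraph{Adaptive Zeroth-Order Method.}
\citet{mania} scale random-search steps by the standard deviation of the rewards. \citet{dang} use \eqref{eq:alg} with Rademacher directions and relate it to normalized SGD through second moments. \citet{hoy} and \citet{dailey} compute the signal and noise of a similar update in linear and quadratic models. The closest work is \citet{yeluo}, from which we take the assumptions, the events and the statement to be proved. It builds on \citet{yechang}, who write the estimator as a sketch applied to a perturbed sketched gradient and control curvature through $\norm{\bS^\top\bH\bS}$. We use both of these ideas.

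\paragraph{Subspace Methods and Inexact Gradients.}
Viewing a sketched step as a step for the restriction of $f$ to a random subspace is standard \citep{kozak,cartis}, and \citet{omiya} study a normalized first-order method of this kind. It is also classical that a small relative error in the gradient preserves descent \citep{carter,berahas}. What we add is the reading of the standard deviation as an angle, which lets these tools handle \eqref{eq:alg} directly.

\paragraph{Relaxed Smoothness.}
The $(L_0,L_1)$ condition is due to \citet{zhangj}, and its descent inequality is developed by \citet{zhangb}. Absorbing the $L_1$ term into the decrease of a normalized step is their technique. The bias of clipping and normalization under noise is well known \citep{koloskova,yang}, and our counterexample adapts the two-point noise constructions of that literature.

\section{Preliminaries}

\subsection{Notations}

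We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\x}_{\bH}=\sqrt{\x^\top\bH\x}$. The angle between two nonzero vectors is $\angle(\bu,\bv)\in[0,\pi]$. The standard basis vectors are $\be_i$, the all-ones vector of $\RR^\ell$ is $\one$, and $\bP=\bI-\one\one^\top/\ell$ is the orthogonal projection onto $\one^\perp$.

\subsection{Problem Settings}

Fix $L_0,L_1>0$ and a nonzero positive semi-definite matrix $\bH\in\RR^{d\times d}$. We work under the assumptions of \citet{yeluo}.

\begin{assumption}\label{ass:LL}
The function $f:\RR^d\to\RR$ is differentiable, and whenever $\norm{\y-\x}_{\bH}\le1/(L_1\sqrt{\norm{\bH}})$,
\[
\big|f(\y)-f(\x)-\dotprod{\nabla f(\x),\y-\x}\big|\le\frac{L_0+L_1\norm{\nabla f(\x)}}{2}\norm{\y-\x}_{\bH}^2 .
\]
\end{assumption}

\begin{assumption}\label{ass:low}
The initial gap $\Delta:=f(\x_0)-\inf f$ is finite.
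\end{assumption}

\subsection{Oblivious Random Sketching Matrix}

\begin{definition}\label{def:ske}
A random matrix $\bS\in\RR^{d\times\ell}$ is an oblivious $(1/4,k,\delta)$-sketch if, for each fixed $\bA\in\RR^{d\times d}$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sketch}
\norm{\bA^\top\bS\bS^\top\bA-\bA^\top\bA}\le\frac14\Big(\norm{\bA}^2+\frac{\norm{\bA}_F^2}{k}\Big).
\end{equation}
It is sign-symmetric if changing the signs of any fixed set of columns preserves its law.
\end{definition}

Gaussian, Rademacher and sparse embedding sketches are sign-symmetric. Any sketch becomes sign-symmetric when its columns are multiplied by independent uniform signs, and this leaves $\bS\bS^\top$ unchanged. As in \citet{yeluo}, we take $k\ge4$ and set
\[
\zeta_1=\ell^2\norm{\bH}^2\Big(\frac54+\frac{d}{4k}\Big)^2,\qquad
\zeta_2=\frac{5\norm{\bH}}4+\frac{\tr(\bH)}{4k}.
\]
Since $\tr(\bH)\le d\norm{\bH}$, we have
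\begin{equation}\label{eq:zeta}
\norm{\bH}\le\zeta_2\qquad\text{and}\qquad\ell\zeta_2\le\sqrt{\zeta_1}.
\end{equation}

\subsection{Algorithm Description}

At iteration $t$, the method draws a fresh $(1/4,k,\delta)$-sketch $\bS_t=[\s_1,\dots,\s_\ell]$, where $\ell\ge2$, and applies \eqref{eq:alg}. For definiteness it stays in place if $\sigma_t=0$. Define the gradient norm, the sketched gradient and the vector of finite differences by
\[
G_t=\norm{\nabla f(\x_t)},\qquad \ba_t=\bS_t^\top\nabla f(\x_t),\qquad
\bu_t=\Big(\frac{f(\x_t+\alpha\s_i)-f(\x_t)}{\alpha}\Big)_{i=1}^{\ell}.
\]
Then $\g(\x_t)=\bS_t\bu_t$. Subtracting $f(\x_t)$ from all sampled values does not change their standard deviation, so $\sigma_t=\alpha\norm{\bP\bu_t}/\sqrt{\ell-1}$. Hence \eqref{eq:alg} is exactly
\begin{equation}\label{eq:step}
\x_{t+1}=\x_t-h\,\frac{\bS_t\bu_t}{\norm{\bP\bu_t}},\qquad h:=\frac{\eta\sqrt{\ell-1}}{\alpha}.
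\end{equation}

\section{Convergence Analysis for the Deterministic Problem}

When a single iteration is considered, we drop the index $t$ from $\x_t,\bS_t,G_t,\ba_t$.

\subsection{Events}

Let $\cE_t$ be the intersection of the four events used by \citet{yeluo}:
\begin{align*}
\cE_{t,1}&=\Big\{\textstyle\sum_i(\s_i^\top\bH\s_i)^2\le\zeta_1\Big\},&
\cE_{t,2}&=\Big\{\big(\tfrac34-\tfrac1k\big)G^2\le\norm{\ba}^2\le\big(\tfrac54+\tfrac1k\big)G^2\Big\},\\
\cE_{t,3}&=\Big\{\|\bS^\top\bH\bS\|\le\zeta_2\Big\},&
\cE_{t,4}&=\Big\{\dotprod{\one,\ba}^2\le\ell G^2/4\Big\}.
\end{align*}
Because $k\ge4$, the event $\cE_{t,2}$ implies $G^2/2\le\norm{\ba}^2\le3G^2/2$.

\begin{lemma}\label{lem:prob}
If $\bS_t$ is sign-symmetric, then $\PP(\cE_t)\ge1-2\delta-2e^{-\ell/12}$.
\end{lemma}
\begin{proof}
Condition on $\x_t$. By \eqref{eq:sketch} with $\bA=[\nabla f(\x),\bm0,\dots,\bm0]$ and with $\bA=\bH^{1/2}$, each of $\cE_{t,2}$ and $\cE_{t,3}$ fails with probability at most $\delta$. On $\cE_{t,3}$ we have $\s_i^\top\bH\s_i\le\zeta_2$ for all $i$, so $\cE_{t,1}$ holds by \eqref{eq:zeta}. If $\cE_{t,2}$ holds and $\cE_{t,4}$ fails, then $\dotprod{\one,\ba}^2>\ell\norm{\ba}^2/6$. Multiplying the entries of $\ba$ by independent uniform signs preserves its law, so Hoeffding's inequality (Lemma~\ref{lem:azuma}) bounds the probability of this by $2e^{-\ell/12}$.
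\end{proof}

\subsection{Properties of Estimated Gradient and Standard Deviation}

On $\cE_{t,3}$ we have $\norm{\bS\bw}_{\bH}\le\sqrt{\zeta_2}\norm{\bw}$. Since $\norm{\bH}\le\zeta_2$, Assumption~\ref{ass:LL} gives
\begin{equation}\label{eq:taylor}
\big|f(\x+\bS\bw)-f(\x)-\dotprod{\ba,\bw}\big|\le\frac{\zeta_2(L_0+L_1G)}{2}\norm{\bw}^2
\qquad\text{if }\norm{\bw}\le\frac1{L_1\zeta_2}.
\end{equation}
This is our only use of smoothness. Suppose that $\cE_t$ holds, $G>0$ and $\alpha L_1\zeta_2\le1$. Taking $\bw=\alpha\be_i$ shows that each entry of $\bu_t-\ba$ is at most $\alpha\zeta_2(L_0+L_1G)/2$ in absolute value. As $\norm{\ba}\ge G/\sqrt2$, we get
\begin{equation}\label{eq:rel}
\frac{\norm{\bu_t-\ba}}{\norm{\ba}}\le\frac{\alpha\ell\zeta_2}{\sqrt{2\ell}}\Big(\frac{L_0}{G}+L_1\Big).
\end{equation}

The next lemma contains all that we need to know about the standard deviation.

\begin{lemma}\label{lem:angle}
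Suppose that $\cE_t$ holds and $G>0$. Let $\bu\in\RR^\ell$ satisfy $\norm{\bu-\ba}\le\norm{\ba}\sin\theta$ with $0\le\theta<\pi/4$. Then $\angle(\bu,\ba)\le\theta$, $\bP\bu\ne\bm0$, and
\begin{equation}\label{eq:rho}
1\le\rho:=\frac{\norm{\bu}}{\norm{\bP\bu}}\le\frac{1}{\sin(\pi/4-\theta)}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\bu\neq\bm0$ and $2\dotprod{\ba,\bu}\ge\norm{\bu}^2+\norm{\ba}^2\cos^2\theta\ge2\norm{\bu}\norm{\ba}\cos\theta$, so $\angle(\bu,\ba)\le\theta$. The events $\cE_{t,4}$ and $\cE_{t,2}$ give $\dotprod{\one,\ba}^2\le\ell\norm{\ba}^2/2$, that is, $\angle(\ba,\pm\one)\ge\pi/4$. By the triangle inequality for angles, $\angle(\bu,\pm\one)\ge\pi/4-\theta$. Finally, $\norm{\bP\bu}=\norm{\bu}\sin\angle(\bu,\one)$.
\end{proof}

The right side of \eqref{eq:rho} equals $\sqrt2/(\cos\theta-\sin\theta)$. It is less than $4$, $8$ and $16$ when $\sin\theta$ is at most $1/2$, $\sqrt{3/8}$ and $0.66$, respectively.

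\subsection{Descent Analysis and Main Results}

\begin{lemma}\label{lem:descent}
In the setting of Lemma~\ref{lem:angle}, let $\sin\theta\le0.66$ and $0<hL_1\zeta_2\le3/64$. Then the point $\x^+=\x-h\bS\bu/\norm{\bP\bu}$ satisfies
\begin{equation}\label{eq:dec0}
f(\x^+)\le f(\x)-\frac{\cos\theta}{\sqrt2}\,\rho hG+\frac{\rho^2}{2}h^2\zeta_2(L_0+L_1G).
\end{equation}
In particular, if $\norm{\bu-\ba}\le\norm{\ba}/2$, then
\begin{equation}\label{eq:dec}
f(\x^+)\le f(\x)-\tfrac12hG+8h^2\zeta_2L_0 .
\end{equation}
\end{lemma}
\begin{proof}
The vector $\bw=-h\bu/\norm{\bP\bu}$ has length $\rho h\le16h\le1/(L_1\zeta_2)$, and $\dotprod{\ba,\bw}\le-\rho h\norm{\ba}\cos\theta$. Thus \eqref{eq:taylor} gives \eqref{eq:dec0}. For $\theta=\pi/6$ we have $1\le\rho\le4$ and $\cos\theta/\sqrt2>0.6$. The $L_1$ term is then at most $\frac3{32}\rho hG$, and $0.6-\frac3{32}>\frac12$ gives \eqref{eq:dec}.
\end{proof}

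\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass:LL}, and run \eqref{eq:alg} with $\eta=\alpha/\sqrt{(\ell-1)\zeta_2T}$, where $T\ge(64L_1/3)^2\zeta_2$. Suppose that, for every $t<T$, the event $\cE_t$ holds and
\begin{equation}\label{eq:alpha}
\alpha^2\le\frac{1}{(\ell\zeta_2)^2}\min\Big\{\frac1{2L_1^2},\ \frac{3G_t^2}{8L_0^2}\Big\}.
\end{equation}
Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\norm{\nabla f(\x_t)}\le26\sqrt{\frac{\zeta_2}{T}}\,\Big(f(\x_0)-f(\x_T)+96L_0\Big),
\end{equation}
and for $\ell\ge4$ the constants $26$ and $96$ can be replaced by $2$ and $8$. Moreover, if the sketches are sign-symmetric and $\ell\ge12\log(1/\delta)$, then $\PP\big(\bigcap_{t<T}\cE_t\big)\ge1-4T\delta$.
\end{theorem}
\begin{proof}
The probability bound is Lemma~\ref{lem:prob} and a union bound. In \eqref{eq:step} we have $h=1/\sqrt{\zeta_2T}$, so $hL_1\zeta_2\le3/64$. Condition \eqref{eq:alpha} ensures $G_t>0$ and $\alpha L_1\zeta_2\le1$, and \eqref{eq:rel} becomes
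\begin{equation}\label{eq:rel2}
\frac{\norm{\bu_t-\ba_t}}{\norm{\ba_t}}\le\frac{\sqrt{3/8}+\sqrt{1/2}}{\sqrt{2\ell}}\le\frac{1.32}{\sqrt{2\ell}}.
\end{equation}
For $\ell\ge4$ this is below $1/2$, so \eqref{eq:dec} holds at every step. Summing over $t$ gives
\[
\frac h2\sum_{t=0}^{T-1}G_t\le f(\x_0)-f(\x_T)+8L_0 .
\]
Since $hT=\sqrt{T/\zeta_2}$, this is the bound with constants $2$ and $8$. Its right side is nonnegative, so it implies \eqref{eq:main}.

For $\ell\in\{2,3\}$ only the arithmetic changes. By \eqref{eq:rel2}, inequality \eqref{eq:dec0} applies with $\sin\theta=0.66$, for which $\cos\theta/\sqrt2>0.53$ and $\rho\le16$. We claim that
\[
\tfrac12\rho^2(L_0+L_1G)\le96L_0+10\rho L_1G .
\]
If $L_0\le L_1G$, the left side is at most $\frac38\rho^2L_0+\frac58\rho^2L_1G$, and $\rho\le16$ suffices. If $L_1G\le L_0$, the ratio in \eqref{eq:rel} is at most $\sqrt{3/8}$, so $\rho\le8$ and the left side is at most $64L_0$. As $0.53-10\cdot\frac3{64}>\frac1{26}$, we obtain $f(\x_{t+1})\le f(\x_t)-hG_t/26+96h^2\zeta_2L_0$. Summing gives \eqref{eq:main}.
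\end{proof}

\begin{corollary}\label{cor:main}
Let $f$ satisfy Assumptions~\ref{ass:LL} and~\ref{ass:low}, and let $\varepsilon>0$ and $\delta_0\in(0,1)$. Use Gaussian or Rademacher sketches with
\[
T=\Big\lceil\zeta_2\max\Big\{\frac{(2\Delta+16L_0)^2}{\varepsilon^2},\Big(\frac{64L_1}3\Big)^2\Big\}\Big\rceil,\qquad
\ell=\Big\lceil C\Big(k+\log\frac{4T}{\delta_0}\Big)\Big\rceil,
\]
where $C\ge12$ is the constant of Lemma~\ref{lem:cnw}. Take $\eta$ as in Theorem~\ref{thm:main}, and let $\alpha$ satisfy \eqref{eq:alpha} with $\varepsilon$ in place of $G_t$. Then $\min_{t<T}\norm{\nabla f(\x_t)}\le\varepsilon$ with probability at least $1-\delta_0$. For fixed $\Delta,L_0,L_1$ and small $\varepsilon$, the number of queries is
\[
(\ell+1)T=\cO\Big(\frac{k\norm{\bH}+\tr(\bH)}{\varepsilon^2}\log\frac{4T}{\delta_0}\Big).
\]
\end{corollary}
\begin{proof}
Take $\delta=\delta_0/(4T)$, so that all $\cE_t$ hold with probability at least $1-\delta_0$. If on this event every $G_t$ exceeded $\varepsilon$, then \eqref{eq:alpha} would hold and Theorem~\ref{thm:main} would bound their average by $\varepsilon$, a contradiction.
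\end{proof}

\begin{remark}\label{rmk:compare}
Theorem~1 of \citet{yeluo} uses the same $\eta$. Its requirement $\eta\le3\alpha/(64L_1\zeta_2\sqrt{\ell-1})$ is equivalent to our lower bound on $T$. It also requires
\[
\alpha^2\le\min\Big\{\frac1{2L_1^2\zeta_1T},\ \frac{3G_t^2}{8L_0^2\zeta_1}\Big\},
\]
which implies \eqref{eq:alpha} by \eqref{eq:zeta}. Its conclusion on $\bigcap_t\cE_t$ is \eqref{eq:main} with the positive quantity
\[
\frac{104+52\sqrt3}{L_1T}+\frac{26\cdot32\sqrt{\zeta_2}}{T^{3/2}}+\frac{24\cdot26\,\zeta_2}{T^{3/2}}
\]
added on the right. Thus Theorem~\ref{thm:main} contains that bound. Unlike the original condition, \eqref{eq:alpha} has no explicit dependence on $T$ or $d$.
\end{remark}

\begin{remark}\label{rmk:sign}
Definition~\ref{def:ske} alone does not imply the probability bound, because it says nothing about $\bS\one$. Consider the subsampled randomized Hadamard transform, which is among the sketches allowed by \citet[Lemma~4]{yeluo}. Its columns have equal norms and share the first coordinate $\pm\ell^{-1/2}$. For $f(\x)=\norm{\x}^2/2$ and $\x_0=\be_1$ we get $\ba_0=\pm\ell^{-1/2}\one$, so $\cE_{0,4}$ always fails and $\sigma_0=0$. Random column signs remove this defect.

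A lower bound on $\ell$ of order $\log(1/\delta)$ is also needed. For $d=1$, a Rademacher matrix is a sketch for every $\delta$, yet $\cE_{t,4}$ fails with probability at least $2^{1-\ell}$ when $G_t>0$. The original proof uses such a bound with an unspecified constant.
\end{remark}

\section{Convergence Analysis for the Stochastic Problem}\label{sec:sto}

This section is not used in the proof of Theorem~\ref{thm:main}. Let $f(\x)=\EE f(\x;\xi)$, where $\norm{\nabla f(\x;\xi)-\nabla f(\x)}\le\nu$. Assume that $\norm{\nabla^2f(\cdot;\xi)}\le\hat L$ on the queried segments $[\x_t,\x_t+\alpha\s_i]$; \citet{yeluo} impose this on a ball intended to contain them. Their stochastic method forms the finite differences $\hat\bu_t$ from $f(\cdot;\xi_t)$, with a fresh sample $\xi_t$ independent of $\bS_t$, and divides by $\sigma_t+\beta$. With $\hat\zeta_1=\zeta_1/\norm{\bH}^2$, their parameters are
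\[
\alpha=\min\Big\{\frac1{\sqrt T},\frac{\nu}{\hat L(8\hat\zeta_1)^{1/2}}\Big\},\qquad
\eta=\frac{\alpha}{700\sqrt{T(\ell-1)}\,\zeta_2L_1},\qquad
\beta=\frac{\alpha\nu}{4\sqrt{\ell-1}} .
\]
The computation leading to \eqref{eq:step} turns the update into
\begin{equation}\label{eq:step1}
\x_{t+1}=\x_t-\hat h\,\frac{\bS_t\hat\bu_t}{\norm{\bP\hat\bu_t}+\nu/4},\qquad\hat h=\frac1{700\sqrt T\,\zeta_2L_1}.
\end{equation}

\subsection{A Counterexample}

Theorem~3 of \citet{yeluo} asserts that $\min_{t<T}G_t=\cO\big((\hat\zeta_1+\sqrt{\log(2/\delta)})\,T^{-1/4}\big)$ with high probability, for fixed problem constants. The proof treats the normalized noise terms as martingale differences. They need not be centered, because the denominator depends on $\xi_t$.

\begin{proposition}\label{prop:counter}
Let $d=1$ and $f(x;\xi)=x^2/2+\xi x$, where $\xi=-1$ with probability $4/5$ and $\xi=4$ otherwise. The assumptions hold with $\bH=L_0=L_1=\hat L=1$ and $\nu=4$. For $x_0=1$, $k=4$ and Rademacher sketches with any $\ell\ge24$, the iteration \eqref{eq:step1} satisfies
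\[
\PP\Big(\min_{t<T}|f'(x_t)|\le\tfrac14\Big)\le T^2e^{-\sqrt T/16}.
\]
\end{proposition}
\begin{proof}
Here $f'(x)=x$. Put $z=x_t+\xi_t$ and $m=\ell^{-1/2}\sum_is_i$, so that $m\in[-1,1]$ is symmetric and $\EE m^2=1/\ell$. The entries of $\hat\bu_t$ are $zs_i+\alpha/(2\ell)$. Hence $x_{t+1}=x_t-\hat h\phi_t$, where
\[
\phi_t=\frac{z+\alpha m/(2\sqrt\ell)}{|z|\sqrt{1-m^2}+1},\qquad|\phi_t|\le|x_t|+5 .
\]
Suppose that $0\le x_t\le1/2$. The part of $\phi_t$ containing $\alpha$ is odd in $m$ and has mean zero. If $\xi_t=-1$, the other part is at most $-|z|/(|z|+1)\le-1/3$. If $\xi_t=4$, it is at most $z/(z(1-m^2)+1)$, which is at most $1+4m^2$ by convexity in $m^2\in[0,1]$. Writing $\EE_t$ for the expectation given the past, we get
\[
\EE_t\phi_t\le-\frac4{15}+\frac15\Big(1+\frac4\ell\Big)\le-\frac1{30}.
\]
Let $D_t=\phi_t-\EE_t\phi_t$ if $0\le x_t\le1/2$, and $D_t=0$ otherwise. These are martingale differences with $|D_t|\le11$.

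Since $\hat h\le1/700$, the inequality $x_t>1/2$ implies $x_{t+1}>3/8$. So if $n<T$ is the first time with $x_n\le1/4$, there is $r<n$ such that $x_r>3/8$ and $x_r,\dots,x_{n-1}\in(1/4,1/2]$. It follows that
\[
\sum_{t=r}^{n-1}D_t\ge\frac1{8\hat h}+\frac{n-r}{30}.
\]
For a fixed pair $(r,n)$, Lemma~\ref{lem:azuma} and $(p+q)^2\ge4pq$ bound the probability of this inequality by $\exp(-1/(14520\hat h))$. As $\zeta_2=21/16$, this is at most $e^{-\sqrt T/16}$. There are at most $T^2$ pairs.
\end{proof}

In this example $\bS_t\bS_t^\top=1$, so $\bS_t$ is a sketch for every $\delta$. Take $\delta=T^{-2}$ and $\ell=\lceil24\log T\rceil$. The asserted bound is then $\cO(T^{-1/4}\log^2T)$, with probability tending to one. This contradicts Proposition~\ref{prop:counter}.

\subsection{Convergence to the Noise Level}

Lemma~\ref{lem:descent} does not depend on how $\bu$ was produced, so it also applies to noisy finite differences.

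\begin{proposition}\label{prop:sto}
Suppose that Assumptions~\ref{ass:LL} and~\ref{ass:low} and the conditions of this section hold, that the sketches are sign-symmetric, and that $\ell\ge12\log(1/\delta)$. With probability at least $1-6T\delta$, the iteration \eqref{eq:step1} satisfies
\[
\min_{t<T}\norm{\nabla f(\x_t)}\le\max\Big\{4\nu,\ \frac1{\sqrt T}\Big(2100L_1\zeta_2\Delta+\frac{L_0}{29L_1}\Big)\Big\}.
\]
\end{proposition}
\begin{proof}
Let $\bv=\nabla f(\x_t;\xi_t)-\nabla f(\x_t)$. Use Lemma~\ref{lem:prob}, together with \eqref{eq:sketch} for $\bA=[\bv,\bm0,\dots,\bm0]$ and for $\bA=\bI$. With probability at least $1-6T\delta$, at every step $\cE_t$ holds, $\norm{\bS^\top\bv}\le1.15\nu$, and $\ell\norm{\s_i}^2\le\hat\zeta_1^{1/2}$ for all $i$. Taylor's formula for $f(\cdot;\xi_t)$ then gives
\[
\norm{\hat\bu_t-\ba}\le1.15\nu+\frac{\alpha\hat L\hat\zeta_1^{1/2}}{2\sqrt\ell}\le1.15\nu+\frac\nu8\le\sqrt2\,\nu .
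\]
Suppose that $G_t>4\nu$ for all $t<T$. Then $\norm{\hat\bu_t-\ba}\le\norm{\ba}/2$. Also $\norm{\bP\ba}\ge G/2$ on $\cE_t$, so $\norm{\bP\hat\bu_t}\ge G/2-\sqrt2\nu\ge\nu/2$. Thus \eqref{eq:step1} is the step of Lemma~\ref{lem:descent} for some $h\in[2\hat h/3,\hat h]$. Summing \eqref{eq:dec} yields $\frac1T\sum_tG_t\le3\Delta/(\hat hT)+24\hat h\zeta_2L_0$, which gives the claim.
\end{proof}

By Proposition~\ref{prop:counter}, the term $4\nu$ cannot be replaced by $\nu/16$.

\section{Conclusion}

Dividing by the sample standard deviation normalizes the vector of finite differences, up to the cosecant of its angle with the constant vectors. A relative error bound keeps that angle away from zero, and the usual analysis of normalized gradient descent then proves the deterministic theorem of \citet{yeluo} in a sharper form. Under noise the same argument works until the gradient is comparable to the noise, and with the stated parameters the method can stall at that level.

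\begin{thebibliography}{99}

\bibitem[Berahas et~al.(2022)]{berahas}
Berahas, A.~S., Cao, L., Choromanski, K., \& Scheinberg, K. (2022).
A theoretical and empirical comparison of gradient approximations in derivative-free optimization.
{\em Foundations of Computational Mathematics}, 22, 507--560.

\bibitem[Carter(1991)]{carter}
Carter, R.~G. (1991).
On the global convergence of trust region algorithms using inexact gradient information.
{\em SIAM Journal on Numerical Analysis}, 28(1), 251--265.

\bibitem[Cartis \& Roberts(2023)]{cartis}
Cartis, C. \& Roberts, L. (2023).
Scalable subspace methods for derivative-free nonlinear least-squares optimization.
{\em Mathematical Programming}, 199, 461--524.

\bibitem[Cohen et~al.(2016)]{cohen}
Cohen, M.~B., Nelson, J., \& Woodruff, D.~P. (2016).
Optimal approximate matrix product in terms of stable rank.
In {\em International Colloquium on Automata, Languages, and Programming}.

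\bibitem[Dailey et~al.(2026)]{dailey}
Dailey, R., Schweighofer, K., Warner, J., Hayes, C.~F., Meyerson, E., Hodjat, B., Miikkulainen, R., \& Qiu, X. (2026).
The evolution strategies paradox: Better models from worse perturbations.
{\em arXiv:2611.04113}.

\bibitem[Dang et~al.(2025)]{dang}
Dang, S., Guo, Y., Zhao, Y., Ye, H., Zheng, X., Dai, G., \& Tsang, I. (2025).
FZOO: Fast zeroth-order optimizer for fine-tuning large language models towards Adam-scale speed.
{\em arXiv:2506.09034}.

\bibitem[Hoy et~al.(2026)]{hoy}
Hoy, W., Wang, B., \& Pan, X. (2026).
Matching accuracy, different geometry: Evolution strategies vs GRPO in LLM post-training.
{\em arXiv:2604.01499}.

\bibitem[Koloskova et~al.(2023)]{koloskova}
Koloskova, A., Hendrikx, H., \& Stich, S.~U. (2023).
Revisiting gradient clipping: Stochastic bias and tight convergence guarantees.
In {\em International Conference on Machine Learning}.

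\bibitem[Kozak et~al.(2020)]{kozak}
Kozak, D., Becker, S., Doostan, A., \& Tenorio, L. (2020).
A stochastic subspace approach to gradient-free optimization in high dimensions.
{\em arXiv:2003.02684}.

\bibitem[Malladi et~al.(2023)]{malladi}
Malladi, S., Gao, T., Nichani, E., Damian, A., Lee, J.~D., Chen, D., \& Arora, S. (2023).
Fine-tuning language models with just forward passes.
In {\em Advances in Neural Information Processing Systems}.

\bibitem[Mania et~al.(2018)]{mania}
Mania, H., Guy, A., \& Recht, B. (2018).
Simple random search of static linear policies is competitive for reinforcement learning.
In {\em Advances in Neural Information Processing Systems}.

\bibitem[Omiya et~al.(2026)]{omiya}
Omiya, G., Poirion, P.-L., \& Takeda, A. (2026).
Convergence analysis of randomized subspace normalized SGD under heavy-tailed noise.
{\em arXiv:2601.20399}.

\bibitem[Yang et~al.(2023)]{yang}
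Yang, J., Li, X., Fatkhullin, I., \& He, N. (2023).
Two sides of one coin: The limits of untuned SGD and the power of adaptive methods.
{\em arXiv:2305.12475}.

\bibitem[Ye et~al.(2025)]{yechang}
Ye, H., Chang, X., \& Chen, X. (2025).
A unified zeroth-order optimization framework via oblivious randomized sketching.
{\em arXiv:2510.10945}.

\bibitem[Ye \& Luo(2026)]{yeluo}
Ye, H. \& Luo, L. (2026).
Why does adaptive zeroth-order optimization work?
{\em arXiv:2602.01627}.

\bibitem[Zhang et~al.(2020a)]{zhangb}
Zhang, B., Jin, J., Fang, C., \& Wang, L. (2020a).
Improved analysis of clipping algorithms for non-convex optimization.
In {\em Advances in Neural Information Processing Systems}.

\bibitem[Zhang et~al.(2020b)]{zhangj}
Zhang, J., He, T., Sra, S., \& Jadbabaie, A. (2020b).
Why gradient clipping accelerates training: A theoretical justification for adaptivity.
In {\em International Conference on Learning Representations}.

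\end{thebibliography}

\appendix
\section{Useful Lemmas}

We quote two standard results. The second is used only in Corollary~\ref{cor:main}.

\begin{lemma}[Azuma--Hoeffding inequality]\label{lem:azuma}
Let $D_1,\dots,D_n$ be martingale differences with $|D_i|\le c_i$ for constants $c_i$. For every $\tau>0$,
\[
\PP\Big(\sum_iD_i\ge\tau\Big)\le\exp\Big(-\frac{\tau^2}{2\sum_ic_i^2}\Big).
\]
In particular, for a fixed $\ba\in\RR^n$ and independent uniform signs $\epsilon_i$, we have $\PP\big(|\sum_i\epsilon_ia_i|>\tau\norm{\ba}\big)\le2e^{-\tau^2/2}$.
\end{lemma}

\begin{lemma}[\citealp{cohen}]\label{lem:cnw}
There is an absolute constant $C$ with the following property. If $\ell\ge C(k+\log(1/\delta))$, then a $d\times\ell$ matrix with independent $\mathcal N(0,1/\ell)$ entries, or with independent uniform $\pm\ell^{-1/2}$ entries, is an oblivious $(1/4,k,\delta)$-sketch.
\end{lemma}

\end{document}
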